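# Optimal Momentum Acceleration under a Rank Constraint: the Exponent 5/3 for Smooth Convex Losses with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On matrices of rank at most $r$, the projected gradient method reaches an $\varepsilon$-approximate proximally stationary point within $O(\varepsilon^{-2})$ gradient evaluations. We determine how far this guarantee can be improved when the objective is convex, its derivatives of order two to four are bounded, and the initial feasible level set has bounded diameter.

First, we show that alternating projected gradient steps with momentum phases requires $O(r^{1/6}\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations. The bound is independent of the dimension, and it needs neither restricted strong convexity nor a lower bound on singular values.

Then, we prove that the exponent is optimal for every rank. For each $r\ge1$ and $\delta>0$, any first-order algorithm, even a randomized one, needs more than $\varepsilon^{-5/3+\delta}$ evaluations when $\varepsilon$ is small and the dimension is large enough. The hard instances are least-squares problems.

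## 1 Introduction

We consider problems of the form

$$
\min_{X\in D} f(X),\qquad D=\{X\in\mathbb R^{n_1\times n_2}\mid \operatorname{rank}X\le r\}, \tag{1}
$$

where $1\le r<\min\{n_1,n_2\}$ and $f$ is smooth and convex. The set $D$ is a basic example of a nonconvex geometric constraint. It is singular at matrices of rank less than $r$, but a truncated singular value decomposition projects onto it.

Because of the singularities, a descent method can approach a nonstationary point while its usual stationarity measure tends to zero [9]. Several algorithms avoid this, see [12]. In particular, when $\nabla f$ is Lipschitz, the projected gradient method (PGM) accumulates at proximally stationary (P-stationary) points, which satisfy the strongest first-order necessary condition [13, 14, 16]. Its sufficient decrease property gives a complexity bound of order $\varepsilon^{-2}$.

Lapucci and Scuppa [8] showed that momentum can be added to PGM without losing P-stationarity, and they observed large gains on low-rank problems with a convex loss. Their guarantees are asymptotic and coincide with those of PGM. This leaves a natural question: *can momentum improve the worst-case guarantee under a rank constraint, and by how much?*

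Without constraints the answer is known. Convex objectives require $\tilde O(\varepsilon^{-1/2})$ evaluations when the distance to a minimizer is bounded [11]. For nonconvex objectives, momentum gives $\tilde O(\varepsilon^{-7/4})$ with a Lipschitz Hessian and $\tilde O(\varepsilon^{-5/3})$ with a Lipschitz third derivative [4]. Improving on [5], Zhou [18] proved these two exponents optimal for deterministic methods, and randomized methods are treated in [17]. Those lower bounds concern nonconvex functions, with no restriction on the diameter of the level sets.

With constraints, acceleration can be impossible: deterministic first-order methods need $\Omega(\varepsilon^{-2})$ evaluations for nonconvex quadratics on a known polytope [7]. The accelerated Riemannian method of [6] has bounds that depend on curvature, and so they are not uniform near the singularities of $D$. Accelerated low-rank methods such as [2, 10] obtain their fast rates under restricted strong convexity or restricted isometry assumptions.

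We answer the question for convex objectives whose initial feasible level set has diameter at most $R$. Let $L$ be the Lipschitz constant of $\nabla f$.

- **Upper bound (Theorem 3.4).** If the derivatives of order three and four are also bounded, a projection-based method with momentum needs $\tilde O(\varepsilon^{-5/3})$ evaluations. For least squares the bound is $O(r^{1/6}(LR/\varepsilon)^{5/3}\log(2LR/\varepsilon))$. Without the bound on the fourth derivative, we obtain the exponent $7/4$.
- **Lower bound (Theorem 4.5).** For every $r\ge1$, no randomized first-order algorithm has a dimension-independent guarantee with exponent below $5/3$, even for least squares. For algorithms that return a point of the initial level set, this also holds for the weaker stopping criterion used in [8].

Thus a rank-one constraint already gives least squares the same exponent as smooth unconstrained nonconvex optimization, and a higher rank does not raise it. To our knowledge, neither bound was known.

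The upper bound combines the guarded momentum method of [4], the tangent-space approach of [6], and the observation that small singular values slow the method down only when the optimality gap is small. Most of the work goes into the lower bound. It requires a long chain of variables that fits in a bounded set, a realization of this chain by a convex quadratic, and a way to hide it from random matrix queries.

The paper proceeds as follows. Section 2 fixes the setting. Section 3 presents and analyzes the method. Section 4 proves the lower bound, with one proof deferred to Appendix A. Section 5 gives concluding remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and for the induced norms of derivatives. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $s_1(X)\ge s_2(X)\ge\dots$ are the singular values of $X$. An *oracle call* returns $f(X)$ and $\nabla f(X)$ at any matrix $X$, feasible or not.

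Let $\mathcal T(X)$ be the linear space of matrices $MX+XM'$, with $M,M'$ square. It is contained in the tangent cone to $D$ at $X$, and equals it when $\operatorname{rank}X=r$. By the Eckart–Young theorem, for $X\in D$,

$$
X\in P_D(X+G)\iff G\perp\mathcal T(X)\ \text{ and }\ \|G\|_{\rm op}\le s_r(X). \tag{2}
$$

**Assumption 2.1.** The function $f$ is convex and of class $C^{p+1}$, with $p\in\{2,3\}$. A point $X_0\in D$ and constants $L>0$ and $0<\rho\le R$ are given such that:

(a) $\|\nabla^kf(X)\|\le L\rho^{2-k}$ for all $X$ and $2\le k\le p+1$;

(b) the set $\mathcal L_0=\{X\in D\mid f(X)\le f(X_0)\}$ has diameter at most $R$.

For a quadratic, (a) holds with $p=3$ and $\rho=R$. A logistic loss with a ridge term satisfies the assumption with $p=3$ and suitable constants.

**Definition 2.2.** A point $X\in D$ is *$\varepsilon$-stationary* if, for some $E$ with $\|E\|\le\varepsilon$,

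$$
X\in P_D\Big(X-\frac1{2L}\big(\nabla f(X)+E\big)\Big).
$$

At such a point, $-\nabla f(X)$ is within $\varepsilon$ of the proximal normal cone. By (2), the condition can be checked from $X$ and $\nabla f(X)$, and it implies

$$
\|P_{\mathcal T(X)}\nabla f(X)\|\le\varepsilon,\qquad \|\nabla f(X)\|_{\rm op}\le 2Ls_r(X)+\varepsilon. \tag{3}
$$

The first inequality in (3) also follows from the tangent-cone stopping criterion of [8].

## 3 An Accelerated Projection-based Method

Replacing $f$ by $(L/\varepsilon^2)f(\varepsilon X/L)$, we assume in this section that $L=\varepsilon=1$. This multiplies $R$ and $\rho$ by $L/\varepsilon$. Here $c,C>0$ denote absolute constants, $f^*$ is the optimal value of (1), and

$$
\nu=\frac{p-1}{2p}\in\Big\{\frac14,\frac13\Big\}.
$$

### 3.1 Projected gradient steps

**Proposition 3.1.** *Let Assumption 2.1 hold. Let $X\in\mathcal L_0$, $Y\in P_D(X-\frac34\nabla f(X))$ and $d=\|Y-X\|$. Then:*

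*(a) $f(Y)\le f(X)-d^2/6$, and $Y$ is $3d$-stationary;*

*(b) $f(X)-f^*\le R^2$ and $f(Y)-f^*\le 8\sqrt r\,R\max\{s_r(Y),d\}$;*

*(c) if $s=s_r(X)>0$, $\|P_{\mathcal T(X)}\nabla f(X)\|\le1$ and $X$ is not $1$-stationary, then $f(Y)\le f(X)-\frac56s^2+s$.*

*Proof.* (a) The point $Y$ minimizes $m(Y')=\langle\nabla f(X),Y'-X\rangle+\frac23\|Y'-X\|^2$ over $D$. Hence $f(Y)-f(X)\le m(Y)-d^2/6\le-d^2/6$. For stationarity, apply (2) with $E=\nabla f(X)-\nabla f(Y)+\frac43(Y-X)$.

(b) Let $X^*$ solve (1) and let $G=\nabla f(X^*)$. For all $X'\in D$,

$$
0\le f(X')-f^*\le\langle G,X'-X^*\rangle+\tfrac12\|X'-X^*\|^2 .
$$

Thus $X^*\in P_D(X^*-G)$, and by (2) also $X^*\in P_D(X^*+G)$. The latter means $\langle G,X'-X^*\rangle\le\frac12\|X'-X^*\|^2$, which gives the first claim. The second follows from convexity, (a) and (3):

$$
f(Y)-f^*\le\|\nabla f(Y)\|_{\rm op}\|Y-X^*\|_*\le(2s_r(Y)+3d)\sqrt{2r}\,R .
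$$

(c) By (2), the component of $\nabla f(X)$ orthogonal to $\mathcal T(X)$ has a singular triplet $(g,u,v)$ with $g>2s$. Let $(s,u_r,v_r)$ be the $r$-th singular triplet of $X$. Then

$$
m(Y)\le m\big(X-su_rv_r^\top-\tfrac34g\,uv^\top\big)\le s+\tfrac23s^2-\tfrac38g^2\le s-\tfrac56s^2. \qquad\square
$$

### 3.2 The momentum phase

We use one outer iteration of the guarded accelerated gradient method of Carmon, Duchi, Hinder and Sidford.

**Proposition 3.2** ([4], proofs of Theorems 1 and 2). *Let $p\in\{2,3\}$. Let $\psi$ have an $L_1$-Lipschitz gradient and an $L_p$-Lipschitz $p$-th derivative, with $\psi(0)-\inf\psi\le\Delta$. Let $\varepsilon'>0$ satisfy $\alpha:=2(L_p\varepsilon'^{\,p-1})^{1/p}\le L_1/4$. One outer iteration, started at $0$, makes $O(\sqrt{L_1/\alpha}\,\log(2+L_1\Delta/\varepsilon'^2))$ evaluations of $\psi$ and $\nabla\psi$. It returns $\xi$ such that $\psi(\xi)\le\psi(0)$ and*

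$$
\|\nabla\psi(\xi)\|\le\varepsilon'\qquad\text{or}\qquad\psi(\xi)\le\psi(0)-c\,\varepsilon'^2/\alpha .
$$

Let $Y$ have rank $r$, and set $s=s_r(Y)$ and $\sigma=\min\{s,\rho\}$. In singular vector bases, $Y=\operatorname{diag}(\Sigma,0)$, and the elements $\xi\in\mathcal T(Y)$ are the block matrices with $\xi_{22}=0$. The orthographic retraction [1] is

$$
\Phi(\xi)=\begin{pmatrix}\Sigma+\xi_{11}&\xi_{12}\\ \xi_{21}&\Gamma(\xi)\end{pmatrix},\qquad\Gamma(\xi)=\xi_{21}(\Sigma+\xi_{11})^{-1}\xi_{12}.
$$

On the whole of $\mathcal T(Y)$, define

$$
\chi(\xi)=\frac{\xi}{\sqrt{1+100\|\xi\|^2/\sigma^2}},\qquad\psi(\xi)=f\big(\Phi(\chi(\xi))\big)+\frac{\|\xi\|^2}{2\sigma}.
$$

The *momentum phase* at $Y$ applies Proposition 3.2 to $\psi$, with $\varepsilon'=1/2$, $L_1=C$ and $L_p=C\sigma^{1-p}$. It returns $\Phi(\chi(\xi))$. Each evaluation of $\psi$ and $\nabla\psi$ costs one oracle call at a feasible point.

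In the following algorithm, $\bar\sigma\ge1$ is a sufficiently large absolute constant.

**Algorithm 1.** For $k=0,1,\dots$:

1. Choose $Y_k\in P_D(X_k-\frac34\nabla f(X_k))$. If $Y_k$ is $1$-stationary, return it.
2. Set $d_k=\|Y_k-X_k\|$ and $\sigma_k=\min\{s_r(Y_k),\rho\}$.
3. If $\sigma_k\ge\max\{\bar\sigma,d_k\}$, let $X_{k+1}$ be the output of the momentum phase at $Y_k$. Otherwise set $X_{k+1}=Y_k$.
4. If $X_{k+1}$ is $1$-stationary, return it.

**Proposition 3.3.** *Under Assumption 2.1, a momentum phase at iteration $k$ makes $O(\sigma_k^\nu\log 2R)$ oracle calls and gives $f(X_{k+1})\le f(Y_k)$. If $X_{k+1}$ is not $1$-stationary, then $f(Y_{k+1})\le f(Y_k)-c\,\sigma_k^{2\nu}$.*

*Proof.* We drop the index $k$ from $Y_k$ and $\sigma_k$. Proposition 3.1(a) and (3) give $\|P_{\mathcal T(Y)}\nabla f(Y)\|\le3\sigma$ and $\|\nabla f(Y)\|_{\rm op}\le5s$. For $\|\xi\|\le\sigma/10$ we have $\|\Phi(\xi)-Y\|\le\sigma$, so

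$$
\|P_{\mathcal T(Y)}\nabla f(\Phi(\xi))\|\le4\sigma,\qquad\|\nabla f(\Phi(\xi))\|_{\rm op}\le6s .
$$

We differentiate $\Gamma$ and use $\|MM'\|_*\le\|M\|\|M'\|$. Along unit directions, its $i$-th derivative has nuclear norm at most $Cs^{1-i}$ for $1\le i\le4$, and at most $C\sigma/s$ for $i=1$. The chain rule and Assumption 2.1(a) then yield, on this ball,

$$
\|\nabla^i(f\circ\Phi)\|\le C\sigma^{2-i},\qquad 1\le i\le p+1 .
$$

Since $\|\chi\|<\sigma/10$ and $\|\nabla^i\chi\|\le C\sigma^{1-i}$, we get $\|\nabla^i\psi\|\le C\sigma^{2-i}$ everywhere for $2\le i\le p+1$. Moreover, $\psi(0)-\inf\psi\le R^2$. So Proposition 3.2 applies with $\alpha$ of order $\sigma^{-2\nu}$, which gives the cost.

Its output $\xi$ satisfies $f(X_{k+1})=\psi(\xi)-\|\xi\|^2/(2\sigma)\le f(Y)$. The claimed decrease follows if $\psi(\xi)\le\psi(0)-c\sigma^{2\nu}$. It also follows if $\|\xi\|\ge\sigma/100$, because $2\nu\le1$.

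In the remaining case, $\|\nabla\psi(\xi)\|\le1/2$ and $\|\xi\|<\sigma/100$. The singular values of $\nabla\chi(\xi)$ are then at least $0.98$, so $\|\nabla(f\circ\Phi)(\chi(\xi))\|\le1$. The differential of $\Phi$ at $\chi(\xi)$ maps onto $\mathcal T(X_{k+1})$ and does not decrease norms. Hence $\|P_{\mathcal T(X_{k+1})}\nabla f(X_{k+1})\|\le1$. As $s_r(X_{k+1})\ge0.9\sigma$, Proposition 3.1(c) gives a decrease of at least $\sigma^2/2$. $\square$

### 3.3 Complexity

We state the result in the original units.

**Theorem 3.4.** *Let Assumption 2.1 hold and let $0<\varepsilon\le LR$. Algorithm 1, applied to the rescaled problem, finds an $\varepsilon$-stationary point in $\mathcal L_0$ with at most*

$$
C\Big(\sqrt r+\frac R\rho\Big)^{\nu}\Big(\frac{LR}{\varepsilon}\Big)^{2-\nu}\log\frac{2LR}{\varepsilon}
$$

*oracle calls and projections. Here $C$ is absolute, and $2-\nu$ equals $7/4$ for $p=2$ and $5/3$ for $p=3$.*

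*Proof.* Let $L=\varepsilon=1$, so that $R\ge1$. Put

$$
\Delta_k=f(Y_k)-f^*,\qquad\varphi(t)=\min\Big\{\rho,\frac{t}{8\sqrt rR}\Big\}^\nu .
$$

By Proposition 3.1(b), $\Delta_k\le R^2$ and $\max\{\sigma_k,d_k\}^\nu\ge\varphi(\Delta_k)$.

Consider an iteration at which the algorithm does not stop. Then $d_k>1/3$, and there are two cases.

(a) There is no momentum phase. Then $\sigma_k\le3\bar\sigma d_k$, the cost is $O(1)$, and $f(X_k)-f(Y_k)\ge d_k^2/6\ge c\,\varphi(\Delta_k)$.

(b) There is a momentum phase. Then $\sigma_k\ge d_k$, the cost is $O(\sigma_k^\nu\log2R)$, and $f(Y_k)-f(Y_{k+1})\ge c\,\sigma_k^\nu\varphi(\Delta_k)$.

Each such iteration lowers $f$ by more than $1/54$. Hence the algorithm stops, and $\Delta_k>1/54$ for all of these iterations except possibly the last.

Group them according to $\Delta_k\in(t/2,t]$, with $t=2^{-i}R^2$. There are $O(\log2R)$ nonempty groups. Apart from the first projected step of a group, the decreases in (a) and (b) take place between the values $f^*$ and $f^*+t$, and none is counted more than twice. So the group costs $O(1+t\log(2R)/\varphi(t))$. Since

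$$
t/\varphi(t)\le t\rho^{-\nu}+t^{1-\nu}(8\sqrt rR)^\nu,
$$

summing over the groups gives the stated bound. The final iteration adds $O(R^\nu\log2R)$ calls. $\square$

## 4 A Matching Lower Bound for Least Squares

We first explain the exponent informally. On rank-one matrices, a quadratic becomes a quartic polynomial. A variable of size $a$ can then release an energy $a^4$ under a force $a^3\approx\varepsilon$, so a unit gap pays for about $a^{-4}$ variables in sequence. The curvature involved is $a^2$, which lets us delay the discovery of each variable by $a^{-1}$ queries. The total is $a^{-5}=\varepsilon^{-5/3}$.

However, $a^{-4}$ variables of size $a$ do not fit in a unit ball, so they must be erased after use. We arrange this by nesting, in the spirit of Bennett's reversible simulations [3]. Chains of variables revealed one at a time, and their slowing by quadratic paths, come from [5]. The sharp unconstrained bounds of [18] use a block version of such chains.

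### 4.1 A nested chain

Fix integers $K\ge2$ and $J\ge1$, and set

$$
Q=10^{11}K,\qquad\beta=\frac1{100K},\qquad\kappa=\frac{10^{-6}}K,\qquad\eta=\frac{10^{-22}}{K^2}.
$$

Choose a polynomial $V$ such that

$$
V\ge-2000\text{ on }\mathbb R,\qquad V\le-1000\text{ on }[0,1],\qquad V\ge3\text{ outside }(-\eta,2). \tag{4}
$$

To obtain it, approximate a suitable continuous function on $[-3,3]$ and add a high even power of $t/2$. Let $U(t)=\int_0^t sV(s)\,ds$.

A *block* is an ordered list of $K+1$ *nodes*, all having the same level in $\{0,\dots,J\}$. There is one block of level $J$. In a block of level $j\ge1$, each node but the last is the *parent* of one block of level $j-1$. Thus there are $K^J$ blocks of level $0$.

Number the nodes $1,\dots,i_*$ in depth-first order, so that each node is immediately followed by its descendants. Then $i_*$ is the last node of the top block, and consecutive nodes differ in level by at most one.

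Level $j$ has an amplitude $a_j$ and a weight $w_j$, given by

$$
a_j=J^{-10}Q^{(j-J)/4},\qquad w_j=a_j^4/J^2 .
$$

Note that $w_{j+1}=Qw_j$. We write $w_{(i)}$ for the weight of the level of node $i$. For two nodes $b,i$, define

$$
\gamma_{bi}=\begin{cases}10^2&\text{if $b$ precedes $i$ in the same block,}\\ 10^4&\text{if $b$ is one level above $i$ and is not the parent of the block of $i$,}\\0&\text{otherwise.}\end{cases}
$$

Each node carries two variables, $z_i$ and $u_i$. With $z_0=1$ and $w_{(0)}=w_J$, let

$$
F(z,u)=\sum_{i=1}^{i_*}w_{(i)}\Big[U(z_i)+\tfrac12(u_i-z_i)^2+\tfrac12\sum_b\gamma_{bi}u_b^2z_i^2\Big]+\frac\kappa2\sum_{i=1}^{i_*}\min\{w_{(i-1)},w_{(i)}\}(z_i-z_{i-1})^2 .
$$

We call the terms of the last sum *links*. Informally, $z_i$ is a switch that its predecessor turns on. The variable $u_i$ marks the last switch that is on in a block, and suppresses all blocks one level down except its own child.

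Let $z^j,u^j$ be the subvectors of level $j$. The extra terms $m_j,\theta_i$ below will come from a regularizer.

**Proposition 4.1.** *Let $z,u$ and numbers $\theta_i\ge1$, $m_j\ge\beta\|z^j\|^2$ satisfy the following conditions.*

*(a) For each $j$, the two vectors with entries*
$$
w_j^{-1}\partial_{z_i}F+\theta_im_jz_i\qquad\text{and}\qquad w_j^{-1}\partial_{u_i}F+m_ju_i,
$$
*where $i$ ranges over level $j$, have norm at most $\eta$.*

*(b) If $\|z\|_\infty\le2$, then $\theta_i\le2$ and $m_j\le2\beta(\|z^j\|^2+\|u^j\|^2)+\eta$ for all $i,j$.*

*Then $z_{i_*}>1$.*

*Proof.* See Appendix A. $\square$

Next, we slow down the $K^{J+1}$ links that join two nodes of level $0$. Let $\ell=\lceil1/a_0\rceil$. Each such link $(i-1,i)$ receives its own *wire variables* $\omega_1,\dots,\omega_{3\ell-1}$. With $\omega_0=\omega_{3\ell}=0$, define

$$
h_k=\ell(\omega_k-\omega_{k-1})-\frac{z_{i-1}}{\sqrt\ell}\mathbf 1_{k\le\ell}+\frac{z_i}{\sqrt\ell}\mathbf 1_{k>2\ell},\qquad1\le k\le3\ell .
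$$

If $h^\circ$ is the zero-mean part of $h$, then

$$
3\|h\|^2=(z_i-z_{i-1})^2+3\|h^\circ\|^2. \tag{5}
$$

The *delayed link* uses $3\|h\|^2$ in place of $(z_i-z_{i-1})^2$. The map $\omega\mapsto(\ell(\omega_k-\omega_{k-1}))_k$ is a bijection onto the zero-mean vectors, and its inverse has norm at most $3$.

Nodes and wire variables are together called *items*, and each item has a *time*. Node $1$ has time $1$. Nodes joined by an ordinary link have equal times. In a delayed link where node $i-1$ has time $t$, node $i$ has time $t+\ell$, and $\omega_k$ has time $t+\min\{\max\{k-\ell,0\},\ell\}$. Hence each $h_k$ involves only items whose times differ by at most one, and $i_*$ has time $1+\ell K^{J+1}$.

### 4.2 Realization by a convex quadratic

Write $U(t)=t\sum_{l=1}^dc_l4^{1-l}t^l$, and let $n$ be at least the number of items. We use $N\times N$ matrices whose rows and columns are indexed by:

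- $r$ *anchor* indices;
- for each level $j$, a group $j$ made of $n$ *cells*, where a cell $v$ has indices $(v,0),\dots,(v,d)$;
- a group $*$ of $n$ wire indices, with $a_*=a_0$ and $w_*=w_0$.

A *placement* $\pi$ assigns, injectively, a cell of the corresponding level to each node and a wire index to each wire variable. We identify items with their places.

Let $\Lambda$ be the diagonal matrix equal to $a_j$ on group $j$. We write every matrix as

$$
X=\begin{pmatrix}A&B^\top\Lambda\\ \Lambda B'&\Lambda W\Lambda\end{pmatrix},\qquad A\in\mathbb R^{r\times r}.
$$

With $\mathbf e$ the first unit vector of $\mathbb R^r$, set

$$
y=B\mathbf e,\qquad Z=(B-y\mathbf e^\top,\ B'-y\mathbf e^\top),\qquad g_{v,l}=y_{v,l+1}-\tfrac14W_{(v,1),(v,l)}\quad(1\le l<d).
$$

The notation $y_j,Z_j,g_j,W_{jk}$ indicates restrictions to groups. For every cell we put $z_v=y_{v,1}$ and $u_v=y_{v,0}$. The wire variables are also read from $y$. Define the quadratic function

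$$
q(y)=\sum_{\text{nodes }i}w_{(i)}z_i\sum_{l=1}^dc_ly_{i,l}+\frac12\sum_{\text{cells }v}w_{(v)}(u_v-z_v)^2+w_0\sum_{\text{unused wires }\alpha}y_\alpha^2+\text{links},
$$

where the links are those of $F$, delayed as above.

When $\gamma_{bi}\ne0$, let $W_{[b,i]}$ be the entry of $W$ with indices $(b,0)$ and $(i,1)$, ordered so that the row belongs to the earlier node. The objective is

$$
\begin{aligned}
f_0(X)={}&\tfrac14\|A-I\|^2+\tfrac1{16}\|\Lambda Z\|^2+q(y)+\tfrac12\sum_{b,i}w_{(i)}\gamma_{bi}W_{[b,i]}^2\\
&+\sum_{j=0}^Jw_j\Big[C_1\big(\|y_j\|^2-\operatorname{tr}W_{jj}\big)+\tfrac\beta4\|W_{jj}\|^2+J\|g_j\|^2\Big]\\
&+J^{-2}\sum_{j,k}\min\{w_j,w_k\}\|W_{jk}\|^2 .
\end{aligned}\tag{6}
$$

The last sum runs over all groups, including $*$. The term with $C_1$ makes $f_0$ convex, and it vanishes when $W=yy^\top$. We set

$$
X_0=\operatorname{diag}(I_r,0),\qquad\varepsilon_J=a_0^3/J^4 .
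$$

In this subsection, $C_1$ is a sufficiently large constant. All constants depend only on $r$ and $K$, and $J$ is sufficiently large in terms of them.

**Proposition 4.2.** *The quadratic $f_0$ is strongly convex, with a modulus independent of $n$ and $\pi$. It satisfies $\|\nabla^2f_0\|\le1/2$, $\|\nabla f_0(0)\|_{\rm op}\le1$ and $f_0(X_0)\le w_J$. If $X\in D$ and $f_0(X)\le2w_J$, then $\|A-I\|=O(a_J)$ and $\|X-X_0\|\le1/2$.*

*Proof.* The first sum in $q$ is at most $C\sum_{j=0}^Jw_j\|y_j\|^2$ in absolute value, so the terms $C_1w_j\|y_j\|^2$ dominate it. Apart from the traces, all other terms of (6) are squares of affine functions. Together they control $A$, $y$, $Z$ and $W$, with the used wires controlled through $h$. This proves strong convexity.

The block $A$ is decoupled from the rest and has curvature $1/2$. The term in $Z$ has curvature at most $1/4$. The remaining terms have curvature $O(1/J)$, because

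$$
\frac{Jw_j}{a_j^2}\le\frac1J,\qquad\frac{J\min\{w_j,w_k\}}{a_j^2a_k^2}\le\frac1J,\qquad\frac{w_0\ell^2}{a_0^2}\le\frac4{J^2}.
$$

Outside the block $A$, the matrix $\nabla f_0(0)$ has spectral norm $O(a_J^2)$. Also, $f_0(X_0)=\kappa w_J/2$.

On $D$ we have $|\operatorname{tr}W_{jj}|\le\sqrt r\|W_{jj}\|$. Summing over all groups, it follows that

$$
f_0(X)\ge\tfrac14\|A-I\|^2+\tfrac1{16}\|\Lambda Z\|^2+J^{-2}\sum_jw_j\|W_{jj}\|^2-Cw_J .
$$

If $f_0(X)\le2w_J$, then $\|A-I\|$ and $\|\Lambda Z\|$ are $O(a_J^2)$, and $a_j^2\|W_{jj}\|=O(Ja_J^2)$. As $A$ is invertible and $X\in D$,

$$
W=B'A^{-1}B^\top. \tag{7}
$$

The diagonal blocks of (7) give $a_j\|y_j\|=O(\sqrt Ja_J)$ for every group. Hence $\|X-X_0\|=O(Ja_J)\le1/2$. $\square$

We now show that every approximate solution must use the last node.

**Proposition 4.3.** *Let $L=1$ and $X\in D$. Suppose that $X$ is $2\varepsilon_J$-stationary, or that $f_0(X)\le2w_J$ and $\|P_{\mathcal T(X)}\nabla f_0(X)\|\le2\varepsilon_J$. Then $z_{i_*}>1$.*

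*Proof.* In both cases,

$$
|\langle\nabla f_0(X),H\rangle|\le2\varepsilon_J\|H\|\qquad\text{for all }H\in\mathcal T(X). \tag{8}
$$

We will use that $\varepsilon_Ja_j\le w_j/J^2$ for every group.

*Step 1: a priori bounds.* Fix a level $j$. Let $M$ be the diagonal matrix with entry $\max\{l,1\}$ at each index $(v,l)$ of group $j$. If $j=0$, it also has entry $1$ at the wire indices. All its other entries are zero. We apply (8) to $H=MX+XM$.

Along $H$, the derivative of each entry of $y,Z,W,g,h$ is a nonnegative integer multiple of that entry. The multiple is positive whenever the entry involves an index where $M\neq0$. So the derivative of its square is nonnegative, and in the latter case it is at least twice the square.

Let $\bar y=\max_{0\le k\le J}\|y_k\|$, and let $C'$ denote constants independent of $C_1$. The derivative of $q$ is at least $-C'w_j(1+\bar y^2)$. For $j=0$, the delayed links and unused wires allow us to add $c\,w_0\|y_*\|^2$ to this lower bound. The trace term contributes at least $-C'C_1w_j\|W_{jj}\|$, since $\operatorname{rank}W_{jj}\le r$. The right-hand side of (8) is at most

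$$
C'J^{-2}\Big(w_j\|y_j\|+w_j\|Z_j\|+\sum_k\min\{w_j,w_k\}\big(\|W_{jk}\|+\|W_{kj}\|\big)\Big),
$$

with the analogous terms for the group $*$ added when $j=0$. We absorb it into the squares by Young's inequality and divide by $w_j$:

$$
\begin{aligned}
&C_1\|y_j\|^2+\tfrac\beta2\|W_{jj}\|^2+J\|g_j\|^2+\frac{a_j^2}{16w_j}\|Z_j\|^2+J^{-2}\sum_{k:\,w_k\ge w_j}\big(\|W_{jk}\|^2+\|W_{kj}\|^2\big)\\
&\qquad\le C'(1+\bar y^2)+C'C_1\|W_{jj}\| .
\end{aligned}
$$

For $j=0$, the left-hand side also includes $c\|y_*\|^2$ and the last two terms for the group $*$.

Absorb $C'C_1\|W_{jj}\|$ into $\frac\beta4\|W_{jj}\|^2$ at the price of a constant. Taking $C_1\ge2C'$ and a level that attains $\bar y$, we get $\bar y=O(1)$. Consequently, for all groups,

$$
\|y_j\|=O(1),\quad\|Z_j\|=O(a_J),\quad\|W_{jk}\|=O(J),\qquad\text{and}\quad\|g_j\|=O(J^{-1/2})\ \text{ for }0\le j\le J. \tag{9}
$$

*Step 2: the anchor block.* We claim that $\|A-I\|=O(a_J)$. In the second case of the statement this is Proposition 4.2, so assume that $X$ is $2\varepsilon_J$-stationary.

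By (9), $X=\operatorname{diag}(A,0)+O(a_J)$. Hence $\nabla f_0(X)=\frac12\operatorname{diag}(A-I,0)+O(a_J)$ in spectral norm. By (2), $(\nabla f_0(X)+E)X^\top=0$, and so

$$
(A-I)A^\top=O\big(a_J(1+\|A\|)\big).
$$

In particular, $A$ is bounded. By (3),

$$
1-s_r(A)\le\|A-I\|_{\rm op}\le4s_r(A)+O(a_J).
$$

Thus $s_r(A)\ge1/6$, and the claim follows.

Now (7) holds, so $W_{jk}=y_jy_k^\top+O(a_J)$. The bound on $g_j$ then gives

$$
y_{v,l}=4^{1-l}z_v^{\,l}+O(J^{-1/2}),\qquad 1\le l\le d, \tag{10}
$$

where the error is measured in Euclidean norm over all cells of a level.

*Step 3: the equations of the chain.* Let $(\dot z,\dot u)$ be a unit vector supported on the cells of level $j$. Define $\zeta$ on these cells by

$$
\zeta_{v,0}=\dot u_v,\qquad\zeta_{v,1}=\dot z_v,\qquad\zeta_{v,l+1}=\tfrac14(\zeta_{v,1}y_{v,l}+y_{v,1}\zeta_{v,l}).
$$

If $j=0$, define $\zeta$ on the used wires so that every $h^\circ$ is constant along $\zeta$. Set $\zeta=0$ elsewhere. Then $\|\zeta\|=O(1)$.

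Keep $A$ fixed, move both $B$ and $B'$ with velocity $\zeta\mathbf e^\top$, and let $W$ follow (7). This gives $H\in\mathcal T(X)$ with $\|H\|=O(a_j)$. The velocity of $W$ is $\zeta y^\top+y\zeta^\top$, up to $O(a_J)$ in each of its $O(J)$ nonzero blocks.

Along $H$, the matrix $Z$ is constant. The terms with $C_1$ and with $g$ have derivatives $O(Ja_Jw_j)$. The last sum in (6) has derivative $O(w_j/J)$. By (5), the delayed links have the same derivatives as the original ones. Set

$$
m_j=\beta\|y_j\|^2,\qquad\theta_v=\sum_{l=1}^dl\,(z_v/4)^{2l-2}.
$$

By (10), the derivative of $\frac\beta4\|W_{jj}\|^2$ is $m_j\sum_v(\theta_vz_v\dot z_v+u_v\dot u_v)+O(J^{-1/2})$. On the nodes, the remaining terms give the derivative of $F$, up to $O(w_jJ^{-1/2})$. Hence (8) yields condition (a) of Proposition 4.1, with norms $O(J^{-1/2})\le\eta$.

On the unused cells of level $j$, the same computation shows that the vectors with entries

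$$
z_v-u_v+\theta_vm_jz_v\qquad\text{and}\qquad u_v-z_v+m_ju_v
$$

have norm $O(J^{-1/2})$. Let $t$ be the norm of $(z,u)$ on these cells. Taking the inner product with $(z,u)$ and using $m_j\ge\beta t^2$, we get $t=O(J^{-1/6})$. Together with (10), this gives condition (b) for large $J$. Proposition 4.1 concludes the proof. $\square$

### 4.3 Hiding the placement from randomized algorithms

The function $f_0$ is not yet hard, since its gradient at a generic matrix exposes the placement. We therefore add a small random quadratic form to each row.

Let $G_1,\dots,G_N$ be independent $N\times N$ matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/N$ and diagonal variance $2/N$. Let $\pi$ be uniform and independent of them. Writing $x_\alpha$ for row $\alpha$ of $X$, viewed as a vector, set

$$
f(X)=f_0(X)+\frac\tau2\sum_{\alpha=1}^N\langle x_\alpha,G_\alpha x_\alpha\rangle,\qquad\tau>0. \tag{11}
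$$

The oracle for $f$ is exact. The Gaussian conditioning in the next proof follows Simchowitz, El Alaoui and Recht [15], and we combine it with Le Cam's notion of contiguity.

**Proposition 4.4.** *Fix $r,K,J$ and $\tau,\lambda>0$, and let $T=\ell K^J$. Let $\widehat X$ be the output of a randomized algorithm that makes at most $T$ oracle calls to (11). As $n\to\infty$, the probability that $|\widehat X_{1,(i_*,1)}|>\lambda\|\widehat X\|$ tends to zero, uniformly over algorithms.*

*Proof.* It suffices to consider an arbitrary sequence of algorithms, one for each $n$. In this proof, constants may depend on everything except $n$. In particular, $N=O(n)$.

The vector $y$ is read from the first row of $X$. Therefore $f_0$ is the sum of a function independent of $\pi$, a linear term determined by the place of node $1$, and a form $\frac12\sum_\alpha\langle x_\alpha,S_\alpha x_\alpha\rangle$. The symmetric matrices $S_\alpha$ have $O(1)$ nonzero entries in total, each of size $O(1)$. Every nonzero entry of $S_\alpha$ has two properties:

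(i) its two indices belong to items whose times differ by at most one;

(ii) either $\alpha$ is the first anchor, or $\alpha$ belongs to a node that is distinct from those items and whose time does not exceed theirs.

We strengthen the oracle. Before step $t$, the algorithm is told the places of all items of time at most $t$. For each $\alpha$, it chooses a unit vector $\xi_{\alpha,t}$ orthogonal to its earlier choices for that row. It then observes

$$
\Pi_{\alpha,t}(S_\alpha+\tau G_\alpha)\xi_{\alpha,t},
$$

where $\Pi_{\alpha,t}$ projects onto the orthogonal complement of those earlier choices. By symmetry, the components removed by $\Pi_{\alpha,t}$ are already known. By Gram–Schmidt orthogonalization in each row, $T$ such steps simulate $T$ oracle calls.

Condition on $\pi$, the random seed and the past observations. By orthogonal invariance, the matrices $\Pi_{\alpha,t}G_\alpha\Pi_{\alpha,t}$ are then distributed as independent unconditioned matrices of the ensemble, compressed by $\Pi_{\alpha,t}$. So the observations of step $t$ are independent Gaussian vectors, with means $\Pi_{\alpha,t}S_\alpha\xi_{\alpha,t}$ and covariances

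$$
\frac{\tau^2}N\big(\Pi_{\alpha,t}+\xi_{\alpha,t}\xi_{\alpha,t}^\top\big).
$$

Let $\mathbb P_t$ be the joint law of $\pi$, the seed and the first $t$ steps. Define $\mathbb Q_t$ in the same way, except that the means at each step $t'$ are $\Pi_{\alpha,t'}S_\alpha\tilde\xi_{\alpha,t'}$. Here $\tilde\xi_{\alpha,t'}$ keeps only those entries of $\xi_{\alpha,t'}$ that belong to items of time at most $t'$.

By (i) and (ii), the observations before step $t$ depend, under $\mathbb Q_{t-1}$, only on the places of items of time at most $t$. Take an item of later time. Given these observations, the seed and all other places, it is uniform over $n-O(1)$ places. By (ii), the rows $\alpha$ in which it matters are determined by the other places. Thus each entry of $\xi_{\alpha,t}-\tilde\xi_{\alpha,t}$ on which $S_\alpha$ acts has second moment $O(1/n)$. It follows that

$$
\Xi_t=\frac N{\tau^2}\sum_\alpha\|S_\alpha(\xi_{\alpha,t}-\tilde\xi_{\alpha,t})\|^2
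$$

is bounded in probability under $\mathbb Q_{t-1}$ as $n\to\infty$.

We prove by induction that $d\mathbb P_t/d\mathbb Q_t$ is bounded in probability under $\mathbb P_t$. For every event $\mathcal E$ and every $M>0$,

$$
\mathbb P_t(\mathcal E)\le\mathbb P_t(d\mathbb P_t/d\mathbb Q_t>M)+M\,\mathbb Q_t(\mathcal E).
$$

So the induction claim implies contiguity: events whose $\mathbb Q_t$-probability tends to zero have $\mathbb P_t$-probability tending to zero.

The claim is trivial for $t=0$. If it holds for $t-1$, contiguity shows that $\Xi_t$ is also bounded in probability under $\mathbb P_{t-1}$. Under $\mathbb P_t$, the increment of the log-likelihood ratio is conditionally normal, with some variance $v\le\Xi_t$ and mean $v/2$. It is therefore bounded in probability, which completes the induction.

Finally, $i_*$ has time greater than $T+1$. Under $\mathbb Q_T$, its place is uniform over $n-O(1)$ cells given $\widehat X$ and the other places. The event in the statement thus has $\mathbb Q_T$-probability $O(1/n)$, and contiguity gives the result. $\square$

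### 4.4 The lower bound

**Theorem 4.5.** *Let $r\ge1$ and $\delta\in(0,1)$. There is $\varepsilon_*>0$ such that the following holds for all $L,R>0$ and $0<\varepsilon\le\varepsilon_*LR$. There exist a dimension $N$, a point $X_0\in D\subset\mathbb R^{N\times N}$, and a distribution over least-squares objectives $f(X)=\frac12\|\mathcal AX-b\|^2+\mathrm{const}$, each satisfying Assumption 2.1 with $p=3$ and $\rho=R$, with this property. For every randomized algorithm that makes at most*

$$
(LR/\varepsilon)^{5/3-\delta}
$$

*oracle calls, the probability that its output $\widehat X$ satisfies (a) or (b) is at most $\delta$:*

*(a) $\widehat X$ is $\varepsilon$-stationary;*

*(b) $\widehat X\in\mathcal L_0$ and $\|P_{\mathcal T(\widehat X)}\nabla f(\widehat X)\|\le\varepsilon$.*

*Proof.* By rescaling, assume $L=R=1$. We have $\varepsilon_J=J^{-34}Q^{-3J/4}$ and $\ell K^J\ge Q^{J/4}K^J$. Hence

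$$
\liminf_{J\to\infty}\frac{\log(\ell K^J)}{\log(1/\varepsilon_{J+1})}\ge\frac13+\frac43\,\frac{\log K}{\log Q}.
$$

Since $Q=10^{11}K$, we can fix $K$ so that the right-hand side exceeds $5/3-\delta$. For small $\varepsilon$, choose $J$ with $\varepsilon_{J+1}<\varepsilon\le\varepsilon_J$. Then $J$ is large and $\varepsilon^{-5/3+\delta}\le\ell K^J$.

Take $f$ as in (11), conditioned on the event $\max_\alpha\|G_\alpha\|_{\rm op}\le3$. Each $G_\alpha$ violates this bound with probability exponentially small in $N$, so the event has probability tending to one. If $\tau$ is small, independently of $n$, then $f$ is a strongly convex quadratic with a $1$-Lipschitz gradient. In particular, it is a least-squares objective.

Every $X\in D$ satisfies $X\in\mathcal T(X)$ and $|\langle\nabla f(0),X\rangle|\le\sqrt r\|X\|$. By strong convexity, the points of $\mathcal L_0$ and the $\varepsilon$-stationary points therefore have norm at most some $R_0$. This bound is independent of $n$, of $\pi$ and of small $\tau$.

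Fix $\tau$ so that, in addition, $3\tau R_0\le\varepsilon_J$ and $3\tau R_0^2\le w_J$. Then $f_0\le2w_J$ on $\mathcal L_0$, and Proposition 4.2 shows that $\mathcal L_0$ has diameter at most $1$. Moreover, a point satisfying (a) or (b) for $f$ satisfies the hypothesis of Proposition 4.3 for $f_0$. For such a point,

$$
\widehat X_{1,(i_*,1)}=a_Jz_{i_*}>a_J\ge\frac{a_J}{R_0}\|\widehat X\| .
$$

By Proposition 4.4, this has probability at most $\delta$ for all algorithms once $n$ is large enough. $\square$

**Remark 4.6.** The algorithms in Theorem 4.5 may query matrices of any rank and use unlimited computation, including projections. The proof gives no explicit value of $N$. It rules out dimension-independent guarantees with a smaller exponent, and makes no claim in a prescribed dimension.

## 5 Conclusions

We studied rank-constrained minimization of convex losses with bounded derivatives of order two to four and an initial level set of bounded diameter. For every rank, the optimal dimension-independent exponent of first-order methods is $5/3$. A deterministic projection-based method with momentum attains it while certifying approximate P-stationarity. Neither randomization nor further smoothness can lower it, since the lower bound already holds for least squares.

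Some questions are not settled here. We have not shown that the exponent $7/4$ is optimal for $p=2$, nor that the lower bound holds in dimension polynomial in $1/\varepsilon$. Algorithm 1 also needs $L$, $\rho$ and $\varepsilon$ as inputs. It would be useful to know whether a backtracking scheme such as that of [8] can reach the same rate.

## Appendix A Additional Proofs

*Proof of Proposition 4.1.* For a node $i$ of level $j$, let $S_i$ be the sum of $z_{i'}^2$ over the later nodes of its block. Let $I_i=\sum_b\gamma_{bi}u_b^2$, where $b$ ranges over level $j+1$.

Denote by $e_i$ the entries of the second vector in condition (a). Then

$$
u_i=\lambda_i(z_i+e_i),\qquad\lambda_i^{-1}=1+m_j+100S_i+Q^{-1}\sum_{i'\text{ of level }j-1}\gamma_{ii'}z_{i'}^2 . \tag{12}
$$

Substituting this into the first vector gives

$$
z_i\big(V(z_i)+\mu_i\big)=\kappa t_i+e_i', \tag{13}
$$

where $e'$ has norm at most $2\eta$ on each level, and

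$$
\mu_i=1-\lambda_i+\theta_im_j+100\sum_{b<i\text{ in the block of }i}u_b^2+I_i\ \ge\ m_j,
$$

$$
t_i=c_i^-(z_{i-1}-z_i)+c_i^+(z_{i+1}-z_i).
$$

Here $c_i^\pm\in\{1,1/Q\}$, except that $c_{i_*}^+=0$.

*Global bounds.* If the smallest $z_i$ were at most $-\eta$, then $t_i\ge0$ there. By (4), the left-hand side of (13) would be at most $-3\eta$, a contradiction. Arguing likewise at the largest entry, we get

$$
-\eta<z_i<2\qquad\text{for all }i .
$$

In particular, the bounds in condition (b) hold.

Let $M=\max_j\|z^j\|$. On each level, $t$ has norm at most $6M+1$. If $\beta M^2>3000$, then (13) on a maximizing level gives $1000M\le\kappa(6M+1)+2\eta$, which is impossible. So $M^2\le3\cdot10^5K$. It follows that the last term in (12) is at most $1/4$, and that the right-hand side of (13) has norm at most $10^{-2}$ on each level.

Now fix a block. Its nodes with $S_i<1$ form a final segment, on which $\sum z_i^2\le5$. If $S_i\ge1$, then $S_i+z_i^2\le5S_i$, and therefore

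$$
\frac{z_i^2}{S_i^2}\le5\Big(\frac1{S_i}-\frac1{S_i+z_i^2}\Big).
$$

The right-hand side telescopes. Using (12), we obtain in every block

$$
\sum_{i:\,S_i\ge1}\lambda_i^2z_i^2\le5\cdot10^{-4},\qquad\sum_iu_i^2\le6. \tag{14}
$$

*Active blocks.* Call a block $\mathcal B$ *active* if:

- the node just before its first node has $z\ge1$;
- $I_i\le250$ for $i\in\mathcal B$;
- $I_i\ge2001$ for all other nodes of the same level.

The top block is active. We prove by induction on the level that the last node of an active block has $z>1$. This will establish the proposition.

Let $\mathcal B$ be active, of level $j$. At the other nodes of this level, $V(z_i)+\mu_i\ge1$. By (13), their entries $z_i$ form a vector of norm at most $10^{-2}$. Hence $\|z^j\|^2\le4K+5$ and $\|u^j\|^2\le7$, and condition (b) gives $m_j\le1/4$. For $i\in\mathcal B$, (14) now yields

$$
\mu_i\le1+\tfrac12+600+250<997 .
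$$

Suppose that $i\in\mathcal B$ and $z_i\le1$. If $z_i\ge0$, then (4) and (13) give $z_i+\kappa c_i^-z_{i-1}\le3\eta$. If $z_i<0$, they give $\kappa c_i^-z_{i-1}\le2003\eta$. Since $2003\eta<\kappa/Q$, we conclude that

$$
i\in\mathcal B,\ z_i\le1\quad\Longrightarrow\quad|z_i|\le4\eta\ \text{ and }\ z_{i-1}<1. \tag{15}
$$

In particular, the first node of $\mathcal B$ has $z>1$. Let $b$ be the last node of $\mathcal B$ with $z_b>1$, and assume by contradiction that $b$ is not the last node of $\mathcal B$. If $j=0$, then $b+1\in\mathcal B$, which contradicts (15).

Let $j\ge1$. By (15), $S_b\le16K\eta^2$, so (12) gives $u_b\ge1/2$. The sum of $\lambda_i^2z_i^2$ over the other nodes of level $j$ has three parts:

- the nodes before $b$ in $\mathcal B$ contribute at most $5\cdot10^{-4}$, by (14);
- the nodes after $b$ in $\mathcal B$ contribute at most $16K\eta^2$;
- the nodes outside $\mathcal B$ contribute at most $10^{-4}$.

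Hence $\sum_{i\ne b}u_i^2\le10^{-3}$ on level $j$. It follows that $I_i\le10$ on the child block of $b$, while $I_i\ge2500$ on the rest of level $j-1$. The child block is therefore active, and by induction its last node has $z>1$.

That node immediately precedes the successor of $b$ in $\mathcal B$. By (15), the successor also has $z>1$, contrary to the choice of $b$. $\square$
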